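# Cooperation Can Stall in Nonstochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that enlarging a team of linear bandit agents by a polynomial factor can leave its learning time essentially unchanged, even when full information makes the problem easy. We consider oblivious losses that are common to all agents and bounded by one on the action set. For each fixed small $\delta>0$ and all large $n$, we construct a symmetric convex action set of dimension $m=\mathrm{poly}(n)$ and count the rounds needed to reach a suitable inverse-polylogarithmic regret per round. A full-information player needs $\mathrm{polylog}(n)$ rounds, and one bandit agent needs $O(m^{1/2+\delta})$. Yet every team of size between $m^{1/2+\delta}$ and $m^{1-\delta}$ needs $\tilde\Theta(n)$ rounds. The team size required to match full information can therefore be nearly the square of a single agent's learning time. We prove that this exponent of two is optimal over all action sets. For suitable delay $d$ and horizon $T$, the same set has regret $\tilde O(\sqrt{dT})$ under either delay or bandit feedback alone, and $\tilde\Omega(T)$ under both.

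## 1 Introduction

In a cooperative linear bandit, $N$ agents repeatedly choose actions from a set $\mathcal A\subseteq\mathbb R^m$ and share the losses they observe. Let $R_N(T)$ be the minimax regret per agent over $T$ rounds, and let $R_\infty(T)$ be the minimax regret with full information. A full-information player can simulate the team, and so can one bandit agent with $NT$ rounds. Hence

$$R_N(T)\ge\max\{R_\infty(T),\ R_1(NT)/N\}.\tag{1}$$

Ito et al. [7] used this argument to obtain an $\Omega(\sqrt{m(1+m/N)T})$ lower bound for large $T$, in a model that also permits agent-dependent noise. Their algorithm matches it up to logarithmic factors and a lower-order term. They handled delay similarly, combining the lower bounds for undelayed bandits and for delayed full information. In the worst case over action sets, these two separate obstacles account for the leading term of the regret.

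The strongest improvement of their results would be an algorithm that nearly attains (1) on each action set. In terms of the *learning time*

$$\tau_N(\varepsilon)=\min\{T\ge1:R_N(T)\le\varepsilon T\},$$

inequality (1) gives $\tau_N\ge\max\{\tau_\infty,\tau_1/N\}$. If this were tight, cooperation would give a linear speedup until it reached the full-information limit, and about $\tau_1$ agents would always be enough.

### Our contribution

We show that this improvement is impossible, even when the actions form the unit ball of a norm and the losses form the dual ball. Throughout, losses are oblivious and common to all agents, and agents may share randomness.

**Theorem 1.** *Fix $\delta\in(0,1/10]$. There is a constant $C=C(\delta)$ such that, for every sufficiently large $n$, some symmetric convex body $\mathcal A\subseteq\mathbb R^m$ with $n\le m\le n^C$ has the following properties.*

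*(i) $R_N(T)\ge T/\log^Cn$ for all $N\le m^{1-\delta}$ and $T\le n$.*

*(ii) $R_\infty(T)\le C\sqrt{T\log n}$ for all $T$.*

*(iii) For $\varepsilon\in[n^{-1/2},1]$, we have $R_N(T)\le\varepsilon T$ whenever $T\ge Cn/\varepsilon^3$ and $NT\ge m^{1/2+\delta}$.*

Table 1 shows the consequences. Across its middle row, the team grows by a factor of $m^{1/2-2\delta}$ and gains at most a polylogarithmic factor.

Table 1: Learning times on the set of Theorem 1, for $\varepsilon=1/(4\log^Cn)$

| Team size $N$ | Lower bound given by (1) | Actual $\tau_N(\varepsilon)$ |
|---|---|---|
| $1$ | – | $O(m^{1/2+\delta})$ |
| $m^{1/2+\delta}$ to $m^{1-\delta}$ | $\tilde O(1)$ | $\tilde\Theta(n)$ |
| at least $4m/\varepsilon$ | $\tilde O(1)$ | $\tilde O(1)$, by (7) |

Our second result limits how long cooperation can stall.

**Theorem 2.** *There is an absolute constant $c>0$ such that every action set spanning $\mathbb R^m$ satisfies $R_1(T)\ge cT$ for $T\le c\sqrt m$. Consequently, for $0<\varepsilon<c$,*

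$$N\ge\frac{\tau_1(\varepsilon)^2}{c^2\varepsilon}\quad\Longrightarrow\quad\tau_N(3\varepsilon)\le\tau_\infty(\varepsilon).$$

The exponent two cannot be lowered. In the setting of Table 1, we have $\tau_1(\varepsilon)^{2-6\delta}/\varepsilon=o(m^{1-\delta})$. Teams of that order still have $\tau_N(3\varepsilon)>n$, although $\tau_\infty(\varepsilon)$ is polylogarithmic.

The construction also gives an extremal example for delay. Write $R_1^d$ and $R_\infty^d$ for the bandit and full-information minimax regrets with delay $d$.

**Corollary 3.** *On the set of Theorem 1, if $m^{1/2+\delta}\le d\le m^{1-\delta}$ and $T=nd$, then*

$$R_1(T)+R^d_\infty(T)=\tilde O(\sqrt{dT})\qquad\text{and}\qquad R^d_1(T)=\tilde\Omega(T).$$

*The ratio is optimal up to logarithmic factors: on every action set, $R_1^d(T)\le\sqrt{8T/d}\,R^d_\infty(T)$ whenever $d$ divides $T$.*

Our action set is the convex hull of many orthogonal, slightly deformed Euclidean balls. Each ball pays a small bonus if its part of the loss vector encodes an accepting pointer chase of length about $n$. A locally decodable code makes this bonus smooth enough to preserve convexity. One agent can chase the pointers in all the balls cheaply, and then learn only the best ball. A team with $n$ rounds cannot finish a chase, and it has too few observations to read most of the balls in full.

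## 2 Related Work

Cooperative nonstochastic bandits with common losses were studied by Cesa-Bianchi et al. [4] and Bar-On and Mansour [2]. Ito et al. [7] extended their results to linear losses. For delayed multi-armed bandits, the minimax regret has the order of the sum of a bandit term and a delayed full-information term [4; 16]. Van der Hoeven et al. [13] separate these costs in the analysis of regularized algorithms, including for linear bandits. Ryabchenko et al. [12] decompose delayed regret into an undelayed term and a drift term. These general upper bounds do not compare against both minimax values of a given action set, which is the comparison that Corollary 3 rules out.

For stochastic linear bandits, $O(\log\log T)$ batches attain the worst-case rate up to logarithmic factors [11]. The closest separation for a fixed action set is due to Maiti, Xu and Jamieson [9]. They show that adaptive sampling polynomially outperforms fixed designs for best-arm identification on a union of orthogonal balls. We use that geometry, together with their idea of estimating a ball's value before learning its direction. Our lower bound applies to randomized strategies with polynomially many adaptive rounds, and our upper bound allows arbitrary oblivious sequences.

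Canonne and Gur [3] encoded pointer chasing with local codes to prove an adaptivity hierarchy for property testing, and we borrow this idea. Our information argument adapts that of Nisan and Wigderson [10] to Gaussian measurements. The additional work is to realize the chase as a norm, to handle arbitrary real linear measurements, and to learn against every sequence in the dual ball. The code is a standard Reed–Muller construction [15], and the norm estimator is a variant of that in [1]. Theorem 2 uses Lewis's determinant argument [8] and a dichotomy in the spirit of [5].

## 3 Problem Settings

### 3.1 Cooperative linear bandits

An action set is a compact set $\mathcal A$ spanning $\mathbb R^m$. Before play, the adversary fixes $\ell_1,\dots,\ell_T$ in

$$\mathcal L=\{\ell:|\ell^\top a|\le1\text{ for all }a\in\mathcal A\}.$$

In round $t$, the team chooses $a_t^1,\dots,a_t^N\in\mathcal A$, using all earlier feedback and shared randomness. It then observes the $N$ losses. We define $R_N(T)$ as the minimax expectation of

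$$\frac1N\sum_{t=1}^T\sum_{i=1}^N\ell_t^\top a_t^i-\min_{a\in\mathcal A}\sum_{t=1}^T\ell_t^\top a .$$

For $R_\infty(T)$, a single player observes $\ell_t$ itself. Lower bounds in this model apply to the average regret on every communication graph. They also apply to the model of [7], which contains common losses as a special case.

### 3.2 Delayed feedback

With delay $d$, a single player receives the feedback of round $t$ at the end of round $t+d$.

In the proofs we use gains $\theta_t=-\ell_t$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. Tildes hide powers of $\log n$ that may depend on $\delta$.

## 4 Construction and Regret Upper Bounds

### 4.1 Preliminary

We use two standard facts [6]. First, over $s$ steps, multiplicative weights on $k$ experts with scores in $[-2,2]$ has regret $O(\sqrt{s\log k})$. Second, consider projected gradient ascent on a compact convex set $K$ with $0\in K\subseteq2\mathbb B$. Given conditionally unbiased gradients of second moment at most one, its expected regret against any fixed action is at most $3\sqrt s$.

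All lemmas are proved in Appendix A.

**Lemma 1.** *Fix an integer $D\ge1$. For all large $b$, there are a map $\mathrm{Enc}:\{\pm1\}^b\to\{\pm1\}^{r_0}$ and an even number $Q$ with*

$$b\le r_0\le b^{1+1/D}\log^{O_D(1)}b,\qquad\log b\le Q\le\log^{O_D(1)}b,$$

*such that the following holds. Each $i\in[b]$ has a random decoding list $(v_1,\dots,v_Q)$, each entry of which is uniform on $[r_0]$, and $\prod_s\mathrm{Enc}(z)_{v_s}=z_i$ always holds for every $z$.*

### 4.2 The action set

Set $D=\lceil10/\delta\rceil$ and $k=n^D$. Choose an integer $\lambda$ with $w=2^\lambda\in[n^D,2n^D)$, and let $\Sigma=\{\pm1\}^\lambda$. An *input* is a pair $z=(z_0,z_1)$ of tables $\Sigma\to\Sigma$. Applying Lemma 1 with $b=w\lambda$, put

$$u(z)=(\mathrm{Enc}(z_0),\mathrm{Enc}(z_1))\in\{\pm1\}^r,\qquad r=2r_0,\qquad m=kr.$$

For large $n$,

$$n^D\le r\le n^{D+2},\qquad m^{1/2+\delta}\ge n^{D+20},\qquad m^{1-\delta}\le n^{2D-18}.\tag{2}$$

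Fix $p_0\in\Sigma$. A *path* is a sequence $P=(p_0,\dots,p_{n+1})$ in $\Sigma$. It is *accepting* if the first bit of $p_{n+1}$ is $+1$. A *cell* is a table position, that is, an element of $\{0,1\}\times\Sigma$. The cells of $P$ are $\sigma_i=(i\bmod2,\ p_{i-1})$ for $i\in[n+1]$.

The path of an input $z$ is defined by $p_i=z_{i\bmod2}(p_{i-1})$. Let $\chi(z)=1$ if this path is accepting, and $\chi(z)=-1$ otherwise.

For a cell $\sigma$ and $l\in[\lambda]$, take the decoding list of the $l$-th bit stored in $\sigma$, placed in the appropriate half of $[r]$. Define

$$\phi_{\sigma,l}(x)=\mathbf E\prod_{s=1}^Q\sin\Big(\frac\pi2\sqrt r\,x_{v_s}\Big),\qquad x\in\mathbb R^r.$$

At $x=u(z)/\sqrt r$, this equals the stored bit. Set

$$L=3Q,\qquad\alpha=4\log((n+1)\lambda),\qquad\gamma=\frac1{2(1+\alpha)L^2}.$$

Thus $1/\gamma$ is polylogarithmic in $n$. For an array $\phi$ with entries in $[-1,1]$, define

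$$H_P(\phi)=\max\Big\{0,\ -\frac1\alpha\log\sum_{i=1}^{n+1}\sum_{l=1}^{\lambda}\exp(-\alpha\,p_{i,l}\,\phi_{\sigma_i,l})-\frac12\Big\}.$$

This function takes values in $[0,1/2]$ and is $1$-Lipschitz in the maximum norm. It equals $1/4$ when all the products $p_{i,l}\phi_{\sigma_i,l}$ equal one. Moreover,

$$H_P(\phi)>0\quad\Longrightarrow\quad p_{i,l}\,\phi_{\sigma_i,l}>1/2\ \text{ for all }i,l.\tag{3}$$

Finally, let $f_P(0)=0$ and

$$f_P(x)=|x|\big(1+\gamma H_P(\phi(x/|x|))\big),\qquad f=\max_{P\text{ accepting}}f_P.$$

**Lemma 2.** *Each $f_P$ is a norm.*

Hence $f$ is the support function of a symmetric convex body $K$ with $\mathbb B\subseteq K\subseteq(1+\gamma/2)\mathbb B$. By (3), only the path of $z$ can receive a bonus at $u(z)/\sqrt r$. Therefore

$$f\big(u(z)/\sqrt r\big)=\begin{cases}1+\gamma/4&\text{if }\chi(z)=1,\\1&\text{if }\chi(z)=-1.\end{cases}\tag{4}$$

Split $\mathbb R^m$ into $k$ blocks of dimension $r$. Place a copy of $K$ in each block, and let $\mathcal A$ be their convex hull. Its support function is $\max_jf(\theta_j)$, where $\theta_j$ denotes the $j$-th block. In particular, every block of a vector in $\mathcal L$ lies in $\mathbb B$.

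**Proof of Theorem 1(ii).** Run gradient ascent in each block, and combine the $k$ learners by multiplicative weights. The regret is $O(\sqrt{T\log k})$. ∎

### 4.3 An algorithm for every team size

Consider vectors $\theta_1,\dots,\theta_M\in\mathbb B\subseteq\mathbb R^r$ with mean $x$, and put $\rho=|x|$. A *probe* of a unit vector $a$ returns $\theta_t^\top a$ for a fresh uniform index $t$.

**Lemma 3.** *Let $S$ be a set of at most $n^2$ cells. A random nonadaptive list of at most $n^7$ probes yields estimates $\hat\rho\in[0,1]$ and $\hat\phi_{\sigma,l}\in[-1,1]$ such that, with probability at least $1-4/n$,*

$$|\hat\rho-\rho|\le\frac1n,\qquad\rho\,\big|\hat\phi_{\sigma,l}-\phi_{\sigma,l}(x/\rho)\big|\le\eta:=\frac{5L}n\quad(\sigma\in S,\ l\in[\lambda]).\tag{5}$$

*The second condition is omitted when $\rho=0$.*

A *play* is one action of one agent. Fix an integer $1\le\nu\le n^{2/3}$. Algorithm 1 has $W=n\nu$ epochs, each made of $\nu^2$ batches of $B\ge n^{D+9}$ plays. It uses feedback only between batches.

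---

**Algorithm 1** Learning on $\mathcal A$ in batches

Start with an empty set $S_j$ of cells for each block $j$. In each epoch:

1. Draw an active block from the multiplicative weights distribution for the past scores.
2. For each $j$, draw the probes of Lemma 3 for $S_j$. Assign all these probes to distinct, uniformly random plays of the epoch.
3. Restart gradient ascent on $K$ in the active block, with one step per batch. In each batch, assign the $r$ coordinate vectors of this block to distinct, uniformly random unassigned plays. Their gains form the gradient estimate. All remaining plays use the current iterate.
4. At the end of the epoch, give each block the score $\hat f=\hat\rho\,(1+\gamma\max_PH_P(\hat\phi))$. The maximum runs over accepting paths whose cells all lie in $S_j$, and is zero if there are none.
5. In each block, follow $p_i=\mathrm{sign}(\hat\phi_{\sigma_i,\cdot})$ from $p_0$ for up to $n+1$ steps. On first meeting a cell outside $S_j$, add it to $S_j$ and stop.

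---

**Proof of Theorem 1(iii).** Let $x_{ej}$ be the mean gain vector of block $j$ in epoch $e$, and let $\hat f_{ej}$ be its score. All constants in $O(\cdot)$ below are absolute once $n$ is large.

*Accuracy of the scores.* We always have $|S_j|\le W\le n^2$. The probe positions of one block are within total variation distance $n^{14}/B\le1/n$ of independent uniform positions. Thus, given the earlier epochs, (5) holds for any specified block with probability at least $1-5/n$. Call this event *success*.

Since $\gamma L\le1/2$, on success each path in Step 4 has its value $f_P(x_{ej})$ estimated within $2/n+\gamma\eta\le5/n$. Scores lie in $[0,2]$, so

$$\mathbf E[\hat f_{ej}\mid\text{earlier epochs}]\le f(x_{ej})+O(1/n).$$

*Gain of the algorithm.* The law of the schedule is invariant under permutations within any one batch. Given the current iterate, each coordinate vector in Step 3 therefore occupies a uniform position in its batch. The gradient estimate is thus unbiased for the batch mean, with second moment at most one.

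At most $kn^7+r\le B/n$ plays of a batch are used for estimation. If block $j$ is active, the expected gain per play in the epoch is consequently at least $f(x_{ej})-3/\nu-2/n$.

Let $Y$ be the sum over epochs of the algorithm's gain per play. The weights are fixed before each epoch, and their regret is $O(\sqrt{W\log k})=O(n)$. Since $W/\nu=n$, we obtain

$$\mathbf E\,Y\ge\mathbf E\sum_e\hat f_{ej}-O(n)\qquad\text{for every }j.\tag{6}$$

*Gain of the comparator.* There are a block $j$ and an accepting path $P$, determined by the gain sequence, such that the best fixed action earns $f_P(\sum_ex_{ej})$ on the same scale. By Lemma 2, this is at most $\sum_ef_P(x_{ej})$.

Consider an epoch that is successful for block $j$, and write $x=x_{ej}$ and $\rho=|x|$.

- If $\rho\le2\eta$ or $H_P(\phi(x/\rho))=0$, then $f_P(x)\le\rho+\gamma\eta\le\hat f_{ej}+5/n$.
- If all cells of $P$ lie in $S_j$, then again $f_P(x)\le\hat f_{ej}+5/n$.
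- Otherwise, (3) and (5) show that Step 5 follows $P$ and adds its first missing cell. This happens at most $n+1$ times.

Always $f_P(x)\le1$, and the expected number of unsuccessful epochs is at most $5W/n$. Hence

$$\sum_ef_P(x_{ej})\le\mathbf E\sum_e\hat f_{ej}+O(n).$$

Together with (6), this bounds the regret per play by $O(n/W)=O(1/\nu)$.

*Running the batches with a team.* Suppose that $T\ge n\nu^3$ and $NT\ge m^{1/2+\delta}$. Give each batch $\lceil T/(n\nu^3)\rceil$ rounds, padding the sequence with zero gains to at most $2T$ rounds. By (2), $B\ge n^{D+17}$. Thus $R_N(T)\le C_0T/\nu$ for an absolute constant $C_0$. Take $\nu=\lceil C_0/\varepsilon\rceil$, which is at most $n^{2/3}$ for large $n$. ∎

## 5 Lower Bounds

We first isolate what a team can learn about one block. A *measurement protocol* has at most $n$ rounds. In each round it chooses matrices $A^0,A^1$, using earlier answers and its own randomness, and simultaneously receives

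$$A^0\,\mathrm{Enc}(z_0)+\xi^0\qquad\text{and}\qquad A^1\,\mathrm{Enc}(z_1)+\xi^1.$$

The noises are fresh, independent $\mathcal N(0,I/2)$ vectors. The protocol's *energy* is the sum of the squared Frobenius norms of all its matrices.

**Lemma 4.** *Let $z$ be a uniform input. If a measurement protocol always has energy at most $q=w/n^{10}$, then its output $\psi\in[0,1]$ satisfies*

$$\big|\mathbf E[\psi\mid\chi(z)=1]-\mathbf E[\psi\mid\chi(z)=-1]\big|\le8/\sqrt n.$$

**Proof of Theorem 1(i).** Fix a team strategy, extended arbitrarily to all real feedback. Draw independent inputs $z^1,\dots,z^k$. Under $\mathbf P_0$, each is uniform conditioned on $\chi=-1$. Under $\mathbf P_j$, the input $z^j$ is instead conditioned on $\chi=1$. Set

$$u=(u(z^1),\dots,u(z^k)),\qquad\theta_t=\frac{u+\xi_t}{4\sqrt r},$$

where the $\xi_t$ are independent $\mathcal N(0,I_m)$ vectors. We enforce boundedness at the end.

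Let the rows of $A_t$ be an orthonormal basis for the span of the actions in round $t$. The feedback is determined by $A_tu+A_t\xi_t$, and $A_t\xi_t$ is conditionally standard Gaussian. Let $A_{t,j}$ consist of the columns in block $j$, and define

$$E_j=\sum_t\|A_{t,j}\|_F^2,\qquad M_j=\frac1{NT}\sum_{t,i}|(a_t^i)_j|.$$

Then $\sum_jE_j\le Nn$ and $\sum_jM_j\le2$. Let $\mathcal G_j$ be the event that $E_j\le q$ and $M_j\le\gamma/8$. By (2), the number of blocks for which it fails is always at most

$$Nn/q+16/\gamma\le n^{D-7}+16/\gamma\le k/4.$$

We can therefore fix $j$ with $\mathbf P_0(\mathcal G_j)\ge3/4$.

A measurement protocol with input $z^j$ can simulate the team and decide $\mathcal G_j$. It samples the other inputs itself. In round $t$, it submits the two halves of $A_{t,j}$ and adds both answers to the known contribution of the other blocks. If a submission would take its energy above $q$, it stops beforehand and outputs zero. Lemma 4 now gives $\mathbf P_j(\mathcal G_j)\ge3/4-8/\sqrt n\ge1/2$.

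Put $\bar\theta=u/(4\sqrt r)$. Under $\mathbf P_j$, equation (4) gives

$$\max_{a\in\mathcal A}\bar\theta^\top a=\frac{1+\gamma/4}4,\qquad\bar\theta^\top a\le\frac{1+|a_j|}4\quad(a\in\mathcal A).$$

The team's regret with respect to $\bar\theta$ is nonnegative, and it is at least $\gamma T/32$ on $\mathcal G_j$. Each $\xi_t$ is independent of $\bar\theta$ and of the actions in round $t$. Hence the expected regret for $(\theta_t)$ is at least $\gamma T/64$.

Except with probability $nk\,\mathrm e^{-r/2}$, every block of every $\xi_t$ has norm at most $2\sqrt r$. In that case the blocks of $\theta_t$ have norm at most $3/4$, so $\theta_t\in\mathcal L$. On the exceptional event, replace the whole sequence by zero. The original regret is at most $4\sum_t|\theta_t|$ in absolute value, so its second moment is polynomial in $n$. By Cauchy–Schwarz, the replacement changes its expectation by $o(\gamma)$. Thus $R_N(T)\ge\gamma T/100$. ∎

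**Proof of Theorem 2.** The bound on $R_1$ is proved in Appendix B. It implies $\tau_1(\varepsilon)>c\sqrt m$, so the hypothesis gives $N\ge m/\varepsilon$.

Let $m$ agents play a basis contained in $\mathcal A$, which reveals $\ell_t$. The others follow a full-information strategy. This shows that

$$R_N(T)\le R_\infty(T)+2mT/N\qquad(N\ge m).\tag{7}$$

Take $T=\tau_\infty(\varepsilon)$. ∎

**Proof of Corollary 3.** Theorem 1(iii), with $N=1$ and $\varepsilon=n^{-1/2}$, gives $R_1(T)\le\sqrt{dT}$. Interleaving $d+1$ full-information learners [14] gives $R^d_\infty(T)\le(d+1)R_\infty(n)=\tilde O(\sqrt{dT})$.

If the losses are constant on consecutive groups of $d$ rounds, a team of $d$ agents can simulate the delayed player, one group per round. Hence $R_1^d(T)\ge d\,R_d(n)\ge T/\log^Cn$.

For the last claim, take any action set and write $T=nd$. Let $\ell\in\mathcal L$ maximize $\omega=\max_{a,a'}\ell^\top(a-a')$. Every strategy has regret at most $\omega T$. Now use the loss $\zeta_i\ell$ throughout the $i$-th group, with independent uniform signs $\zeta_i$. A delayed player has expected loss zero, even with full information. Khintchine's inequality gives

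$$R^d_\infty(T)\ge\frac{\omega d}2\,\mathbf E\Big|\sum_{i=1}^n\zeta_i\Big|\ge\frac{\omega T}{\sqrt{8n}}.\qquad∎$$

## 6 Conclusion

With oblivious common losses, the team size needed to match full information can be nearly quadratic in a single agent's learning time, and no larger exponent is needed. The two-term descriptions of delay and cooperation in [7] therefore cannot hold for each action set.

Our separation occurs at finite horizons: $n$ is a small power of $m$, and the team makes fewer than $m$ observations in total. It does not address the limit $T\to\infty$ on a fixed set. It also leaves open whether teams smaller than those in Theorem 2 always obtain a speedup of about $\sqrt N$ until they reach the full-information limit.

## A Proofs of Lemmas

### A.1 Proof of Lemma 1

Let $\beta$ be a power of two in $[\log_2(b+1),2\log_2(b+1))$. Take the field $\mathbb F$ of order $\beta^{D+1}$ and a subset $H$ of size $\beta^D$. Let $s$ be the least integer with $|H|^s>b$, so that $s\le\beta$.

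Write the message on $b$ points of $H^s$, representing $+1$ by $0$ and $-1$ by $1$. Put zero on the other points. Interpolate by a polynomial $g$ with individual degrees below $|H|$. Its total degree is at most $\beta(\beta^D-1)<|\mathbb F|-1$.

Fix an additive map $\Lambda:\mathbb F\to\mathbb F_2$ with $\Lambda(1)=1$, and set $\mathrm{Enc}(z)_v=(-1)^{\Lambda(g(v))}$ for $v\in\mathbb F^s$. The length is $r_0=|\mathbb F|^s\le(b|H|)^{1+1/D}$.

Every univariate polynomial of degree below $|\mathbb F|-1$ sums to zero over $\mathbb F$. In characteristic two, this gives $g(p)=\sum_{t\ne0}g(p+ty)$ for all $p,y\in\mathbb F^s$. Let $p$ carry bit $i$, and let $p'$ be one of the points padded with zero. Draw $y$ uniformly, and list $p+ty$ and $p'+ty$ for all $t\ne0$. This is the required list, with $Q=2(|\mathbb F|-1)$. ∎

### A.2 Proof of Lemma 2

Each entry of a decoding list is uniform on $r/2$ coordinates. Hence, for every $y\in\mathbb R^r$,

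$$\mathbf E\Big(\frac\pi2\sqrt r\sum_s|y_{v_s}|\Big)^2\le\frac{\pi^2}2Q^2|y|^2\le L^2|y|^2.\tag{8}$$

Differentiating the product of sines gives $|\partial_y\phi_{\sigma,l}|\le L|y|$ and $|\partial_y^2\phi_{\sigma,l}|\le L^2|y|^2$.

Put $h(x)=H_P(\phi(x))$, and consider the logarithmic term in its definition. Its first directional derivative is a weighted mean of the first derivatives of the functions $p_{i,l}\phi_{\sigma_i,l}$. Its second derivative is the weighted mean of their second derivatives, minus $\alpha$ times the weighted variance of their first derivatives. The second derivative is therefore at least $-(1+\alpha)L^2|y|^2$.

It follows that for every $x$ there is a vector $g$ with $|g|\le L$ and

$$h(y)\ge h(x)+g^\top(y-x)-\frac{|y-x|^2}{4\gamma}\qquad\text{for all }y.$$

When $h(x)=0$, we take $g=0$.

For a unit vector $x$, set $\kappa=1+\gamma h(x)-\gamma g^\top x\ge1/2$ and $a=\kappa x+\gamma g$. Every unit vector $y$ satisfies

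$$a^\top y=1+\gamma h(x)+\gamma g^\top(y-x)-\frac\kappa2|y-x|^2\le1+\gamma h(y)=f_P(y),$$

with equality at $y=x$. By homogeneity, $f_P$ is a supremum of linear functions. It is even because $Q$ is even, and it dominates the Euclidean norm. ∎

### A.3 Proof of Lemma 3

Draw a uniform $\zeta\in\{\pm1\}^r$ and probe $\zeta/\sqrt r$ twice. The product of the answers, multiplied by $r$, has mean $\rho^2$. Its second moment is at most $3$, since $\mathbf E(\zeta^\top\theta)^4\le3|\theta|^4$.

By Chebyshev's inequality, the average of $n^5$ independent copies is within $n^{-2}$ of $\rho^2$ with probability at least $1-3/n$. Clipping the average to $[n^{-2},1]$ preserves this error bound. Let $\hat\rho$ be the square root of the clipped value. Condition on a value of $\hat\rho$ for which the bound holds. Then $|\hat\rho-\rho|\le1/n$ and $\rho\le2\hat\rho$.

One trial for $(\sigma,l)$ draws a decoding list. For each entry $v_s$, it averages $n^2$ fresh probes of that coordinate to obtain $\hat x_{v_s}$. It outputs $\prod_s\sin(\frac\pi2\sqrt r\,\hat x_{v_s}/\hat\rho)$. The probes themselves do not depend on $\hat\rho$.

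The coordinate estimators satisfy $\sum_v\mathbf E(\hat x_v-x_v)^2\le n^{-2}$. As in (8), the bias of a trial is at most

$$L\Big(\sum_v\mathbf E\big(\hat x_v/\hat\rho-x_v/\rho\big)^2\Big)^{1/2}\le L\,\frac{1/n+|\hat\rho-\rho|}{\hat\rho}\le\frac{4L}{n\rho}.$$

Let $\hat\phi_{\sigma,l}$ be the average of $n^2$ independent trials. By Hoeffding's inequality, all these averages are within $(\log n)/n\le L/n$ of their means, except with probability $2n^2\lambda\exp(-(\log n)^2/2)\le1/n$. This proves (5). The number of probes is at most $2n^5+\lambda Qn^6\le n^7$. ∎

### A.4 Proof of Lemma 4

Pad the protocol to $n$ rounds. Let $\mathcal H_i$ consist of its randomness, its answers through round $i$, and the pointers $p_1,\dots,p_i$ of $z$.

*Total information.* Condition on $\mathcal H_{i-1}$. Let $A=\mathrm{diag}(A^0,A^1)$, and let $\Gamma$ be the conditional covariance of $u(z)$, so that $\mathrm{tr}\,\Gamma\le r$. Write $s_l$ for the singular values of $A\Gamma^{1/2}$. Gaussians maximize entropy for a given covariance, so the information about $z$ in the answers of round $i$ is at most

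$$\frac12\sum_l\log(1+2s_l^2)\le\sum_ls_l\le\|A\|_F\|\Gamma^{1/2}\|_F\le\sqrt{qr}.$$

The pointer adds at most $\log w$. Since $r\le n^2w$,

$$I(z;\mathcal H_n)\le n\sqrt{qr}+n\log w\le2w/n^3.\tag{9}$$

*The next pointer.* Let $\mu_i$ be the expected total variation distance from uniform of the law of $p_{i+1}$ given $\mathcal H_i$. Then $\mu_0=0$.

In round $i$, let $z'=z_{i\bmod2}$, let $z''$ be the other table, and let $Y',Y''$ be their answers. Suppose that the tables are independent given $\mathcal H_{i-1}$, as they are initially. Then $(z',Y',p_i)$ is conditionally independent of $(z'',Y'')$. The tables therefore remain independent given $\mathcal H_i$, and the conditional law of $z''$ depends only on $(\mathcal H_{i-1},Y'')$.

Let $\Delta(p)$ be the distance of $z''(p)$ from uniform under this law. Given $\mathcal H_{i-1}$, the function $\Delta:\Sigma\to[0,1]$ is independent of $p_i$. Hence

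$$\mu_i=\mathbf E\,\Delta(p_i)\le\mu_{i-1}+\frac1w\sum_p\mathbf E\,\Delta(p)\le\mu_{i-1}+\sqrt{\frac{I(z'';\mathcal H_i)}{2w}}.$$

The last step uses Pinsker's and Jensen's inequalities. It also uses $\sum_pI(z''(p);\mathcal H_i)\le I(z'';\mathcal H_i)$, which holds because the entries are initially independent. By (9), $\mu_n\le n^{-1/2}$.

It follows that $|\mathbf E[\psi\chi]|\le2\mu_n$ and $|\mathbf P(\chi=1)-1/2|\le\mu_n$. Writing $\psi_\pm=\mathbf E[\psi\mid\chi=\pm1]$, we have

$$\tfrac12(\psi_+-\psi_-)=\mathbf E[\psi\chi]-\big(\mathbf P(\chi=1)-\tfrac12\big)(\psi_++\psi_-).$$

Thus $|\psi_+-\psi_-|\le8\mu_n$. ∎

## B Proof of the Lower Bound in Theorem 2

Let $1\le T\le c\sqrt m$, where $c$ is sufficiently small. Fix $a_0\in\mathcal A$ and consider the subspace $V=\{\theta:\theta^\top a_0=0\}$, of dimension $m'\ge m-1$. Write

$$\|\theta\|=\max_{a\in\mathcal A}|\theta^\top a|,\qquad F(\theta)=\max_{a\in\mathcal A}\theta^\top a.$$

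On $V$ we have $F\ge0$, and hence $F(\theta)+F(-\theta)\ge\|\theta\|$.

Let $G$ be standard Gaussian in $\mathbb R^{m'}$. Among linear maps $U:\mathbb R^{m'}\to V$ with $\mathbf E\|UG\|\le1$, choose one of maximal absolute determinant. Use it to identify $V$ with Euclidean space. For an orthogonal projection $\Pi$ of rank $s$ and any $t>0$, maximality gives

$$(1+t)^s=\det(I+t\Pi)\le(1+t\,\mathbf E\|\Pi G\|)^{m'}.$$

Letting $t\to0$, and using Jensen's inequality for the upper bound, we obtain

$$s/m'\le\mathbf E\|\Pi G\|\le1.\tag{10}$$

Put $\beta=(m')^{-1/4}$, and take a maximal orthonormal system $v_1,\dots,v_s$ with every $\|v_i\|>\beta$.

The adversary will repeat one random gain vector $\theta$, so it suffices to consider deterministic players. By Gram–Schmidt orthogonalization, the feedback amounts to at most $T$ coordinates of $\theta$ along adaptively chosen orthonormal directions.

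**Case 1: $s<m'/2$.** Let $\Pi$ project onto the orthogonal complement of the system. On this complement, $\|x\|\le\beta|x|$. Take $\theta=\Pi G/40$. By symmetry and (10), $\mathbf EF(\theta)\ge1/160$.

In every round, the posterior mean of $\Pi G$ has expected squared Euclidean norm at most $T$. The player's expected gain is therefore at most $\beta\sqrt T/40=O(\sqrt c)$.

The Gaussian Poincaré inequality and (10) give $\mathbf E\|\Pi G\|^2\le1+\beta^2\le2$. Replacing $\theta$ by zero when $\|\theta\|>1$ thus reduces the expected regret per round by at most $2\mathbf E\|\theta\|^2\le1/400$. The remaining regret per round is at least $3/800-O(\sqrt c)$.

**Case 2: $s\ge m'/2$.** Draw $\theta_0$ uniformly from the vectors $\pm v_i/(2\|v_i\|)$, and take $\theta=\theta_0+G/40$. Then $\mathbf EF(\theta_0)\ge1/4$. Every Euclidean unit vector $y$ satisfies

$$\mathbf E\langle y,\theta_0\rangle^2\le\frac1{4\beta^2s}\le\frac1{2\sqrt{m'}}.$$

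Let $\mathbf P_{\theta_0}$ be the law of the feedback given $\theta_0$, and let $\mathbf P_{\mathrm{null}}$ be its law when $\theta=G/40$. The chain rule gives

$$\mathbf E_{\theta_0}\,\mathrm{KL}(\mathbf P_{\mathrm{null}}\,\|\,\mathbf P_{\theta_0})\le\frac{400\,T}{\sqrt{m'}}=O(c).$$

Under the null law, $\theta_0^\top a_t$ has mean zero, and it is always bounded by $1/2$ in absolute value. Pinsker's inequality therefore gives $\mathbf E[\theta_0^\top a_t]=O(\sqrt c)$ under the actual law.

The regret in round $t$ is at least

$$X_t=F(\theta_0)-\theta_0^\top a_t-\|G\|/20,$$

and $\mathbf EX_t\ge1/5-O(\sqrt c)$. If $\|G\|\le20$, then $\theta\in\mathcal L$. Otherwise $X_t\le0$, so replacing $\theta$ by zero on that event preserves the bound.

In both cases, the expected regret is at least $cT$ when $c$ is small enough. ∎
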